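# LEAST FISHER INFORMATION FOR SCALE IN KOLMOGOROV NEIGHBOURHOODS WHEN LOCATION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how far the minimum Fisher information for scale in a Kolmogorov neighbourhood $\mathcal K_\varepsilon(G)$ can fall when location becomes a nuisance parameter. If $G$ is symmetric and unimodal it does not fall, at any radius. If $G$ is only continuous, symmetric and strictly increasing, and $\varepsilon<1/4$, it falls by a factor of at most 32. If in addition the known-location solution has the monotone form found by Wiens and Wu, the factor is at most $\min\{1+1/(2\varepsilon),\,8/(1+6\varepsilon)\}$. Examples show that this last bound is best possible for $1/10<\varepsilon<1/4$. Without the monotonicity requirement, factors arbitrarily close to 5 occur for every $\varepsilon\le 1/10$.

*Key Words and Phrases:* Robust estimation of scale, nuisance parameter, efficient information, Kolmogorov neighbourhood, concentration function, symmetrization.

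## 1. Introduction and Summary.

In the minimax theory of Huber (1964, 1981), the precision that can be guaranteed over a class of distributions is limited by its least informative member. Wiens and Wu (1989) found this member, for estimation of scale, in
$$\mathcal K_\varepsilon(G)=\{F:\ \sup_x|F(x)-G(x)|\le\varepsilon\}$$
for normal, Laplace, logistic, Student's $t$ and other targets $G$. They take the centre to be known. Information is then convex in $F$, and averaging $F$ with its reflection reduces the problem to symmetric distributions (their Remark 3).

When the centre is unknown, the relevant information is not convex and this reduction is lost. An asymmetric member of the neighbourhood might confound scale with location, and so be less informative than every symmetric member. We study when this happens and how much it can cost.

DEFINITION: The information for scale about the centre $m$, and the efficient information for scale, are
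$$I_m(F)=\sup_\chi\int\{2(x-m)\chi'(x)-\chi^2(x)\}\,dF(x),\qquad I_*(F)=\inf_m I_m(F),$$
where $\chi$ ranges over functions with a continuous, compactly supported derivative.

We use the following facts from Ruckdeschel and Rieder (2010, Proposition 2.1 and Theorem 2.2). The functional $I_m$ is convex and weakly lower semicontinuous. It is finite iff, apart from a possible atom at $m$, $F$ has a density $f$ such that $(x-m)f(x)$ is absolutely continuous and the integral below is finite. In that case
$$I_m(F)=\int_{x\ne m}\Big(1+(x-m)\frac{f'}{f}(x)\Big)^2f(x)\,dx.\tag{1.1}$$

If the model $F((x-\mu)/\sigma)$ has a finite information matrix at $(0,1)$, then $I_m=I_{\sigma\sigma}-2mI_{\mu\sigma}+m^2I_{\mu\mu}$. Hence $I_*=I_{\sigma\sigma}-I_{\mu\sigma}^2/I_{\mu\mu}$, and $1/I_*$ is the Cramér–Rao bound for $\log\sigma$ with $\mu$ unknown. For symmetric $F$, $I_m(F)$ is even and convex in $m$, so $I_*(F)=I_0(F)$. For fixed $\varepsilon>0$ we compare
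$$i_0(G)=\inf_{\mathcal K_\varepsilon(G)}I_0(F)\qquad\text{and}\qquad i_*(G)=\inf_{\mathcal K_\varepsilon(G)}I_*(F)\le i_0(G).$$

In Section 2 we prove that $i_*=i_0$ whenever $G$ is symmetric and unimodal. The symmetric solutions of Wiens and Wu therefore remain least informative when location is unknown. For those solutions, Section 3 gives a location invariant estimate with asymptotic variance at most $1/i_0$. This bound holds at continuous members of the neighbourhood that have unit scale, as measured by the estimate, and unique modal intervals.

Sections 4 and 5 drop unimodality, for continuous, symmetric, strictly increasing $G$ and $\varepsilon<1/4$. Then $i_0/i_*\le32$. If the known-location solution is monotone, in the sense of Section 3, then $i_0/i_*$ is at most
$$R(\varepsilon)=\min\Big\{1+\frac1{2\varepsilon},\ \frac8{1+6\varepsilon}\Big\}.$$
This is sharp for $1/10<\varepsilon<1/4$. At every radius below $1/4$ there are targets for which the reduction to symmetric distributions fails.

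We know of no earlier treatment of $i_*$. Li and Zamar (1991) studied minimax variance for M-estimates of location with unknown scale. Martin and Zamar (1993) studied minimax bias for scale with unknown location. Both use gross errors neighbourhoods.

Our Lemma 1 adapts the level-set proof of the Pólya–Szegő inequality; for that inequality as a statement about information for location, see Wang and Madiman (2014). We apply the method to the excess mass functional of Müller and Sawitzki (1991). The estimate of Section 3 is related to the shortest-interval statistics of Grübel (1988) and Einmahl and Mason (1992). The convexity step behind (4.5) resembles the one used for R-estimates by Collins (1983) and Collins and Wiens (1989).

## 2. General Theory.

The symmetric decreasing rearrangement of a density does not preserve Kolmogorov neighbourhoods. A density made of many thin spikes can be uniformly close to $G$ in d.f., while its rearrangement is nearly a point mass. We use instead Lévy's concentration function
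$$Q_F(r)=\sup_cF[c-r,c+r],\qquad r\ge0.$$
Let $\bar Q_F$ be its least concave majorant, and let $F^\#$ be the symmetric distribution with $F^\#[-r,r]=\bar Q_F(r)$. If $G$ is symmetric and unimodal, then $G^\#=G$.

**LEMMA 1.** *For all d.f.s $F,G$ and all real $m$:*

(i) $\sup_x|F^\#(x)-G^\#(x)|\le\sup_x|F(x)-G(x)|$;

(ii) $I_0(F^\#)\le I_m(F)$.

PROOF: If $\sup|F-G|\le\varepsilon$ then $|Q_F-Q_G|\le2\varepsilon$. The same bound holds for the concave majorants, which gives (i).

For (ii), suppose first that $F$ has a smooth, compactly supported density $f$. Let $f^\#$ be the density of $F^\#$; both are bounded by $s_1=\max f$. For $s>0$ put
$$\mathcal E(s)=\max_{a\le b}\int_a^b(f-s)=\sup_r\{Q_F(r)-2sr\}=\sup_r\{\bar Q_F(r)-2sr\}=\int(f^\#-s)_+ .$$
Then $\mathcal E$ is convex, and $L(s)=-\mathcal E'(s+)$ is the length of $\{f^\#>s\}$.

Take $s\in(0,s_1)$ such that $L$ is differentiable at $s$ and $f'\neq0$ on $\{f=s\}$. By Sard's theorem, almost every $s$ qualifies. A maximizing interval $[a,b]$ has $f(a)=f(b)=s$ and $f'(a)>0>f'(b)$. Continue $a,b$ to smooth solutions $a(t),b(t)$ of $f=t$. The function $t\mapsto\int_{a(t)}^{b(t)}(f-t)$ lies below $\mathcal E$ and touches it at $s$. Comparing first and second derivatives there gives
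$$L(s)=b-a,\qquad -L'(s)\ge\frac1{|f'(a)|}+\frac1{|f'(b)|}.\tag{2.1}$$
In particular $L(s)-L(t)\ge2(t-s)/\max|f'|$ for $0<s<t<s_1$, so $f^\#$ is Lipschitz. By (2.1) and the Cauchy–Schwarz inequality,
$$\frac{L(s)^2}{|L'(s)|}\le(a-m)^2|f'(a)|+(b-m)^2|f'(b)|\le\sum_{x:f(x)=s}(x-m)^2|f'(x)|.\tag{2.2}$$

For a compactly supported Lipschitz density, (1.1) and the area formula give
$$1+I_m(F)=\int(x-m)^2\frac{f'^2}{f}\,dx=\int_0^{\infty}\sum_{x:f(x)=s}(x-m)^2|f'(x)|\,\frac{ds}s .$$
For almost every $s<s_1$, the density $f^\#$ takes the value $s$ exactly at $\pm L(s)/2$, with slopes of size $2/|L'(s)|$. The corresponding sum for $f^\#$, about the centre 0, is therefore the left side of (2.2). This proves (ii) in the smooth case.

Now let $F$ be any d.f. with $I_m(F)<\infty$. The functions $\psi_\pm(y)=\{e^yf(m\pm e^y)\}^{1/2}$ belong to $H^1(\mathbb R)$, and $I_m(F)=4\|\psi_+'\|_2^2+4\|\psi_-'\|_2^2$. Approximate them in $H^1$ by smooth functions of compact support. Replace any atom at $m$ by adding to $\psi_+$ a wide bump, supported far to the left, whose square has the same mass. After normalization we obtain d.f.s $F_k$ with smooth, compactly supported densities, such that $F_k\to F$ weakly and $I_m(F_k)\to I_m(F)$.

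If the Lévy distance from $F_k$ to $F$ is less than $\delta$, then $\bar Q_{F_k}(r)\le\bar Q_F(r+\delta)+2\delta$, and likewise with $F_k$ and $F$ interchanged. Hence $F_k^\#\to F^\#$ weakly, and (ii) follows by lower semicontinuity. □

**THEOREM 2.** *For every d.f. $G$ and every $\varepsilon>0$, $i_*(G)\ge i_0(G^\#)$. If $G$ is symmetric and unimodal, then $i_*(G)=i_0(G)$, and every minimizer of $I_0$ in $\mathcal K_\varepsilon(G)$ also minimizes $I_*$.*

PROOF: If $F\in\mathcal K_\varepsilon(G)$, Lemma 1 gives $F^\#\in\mathcal K_\varepsilon(G^\#)$ and $I_*(F)\ge I_0(F^\#)$. The rest follows from $G^\#=G$ and $I_*\le I_0$. □

REMARK 1: Let $G$ be continuous. Truncating $G$ and convolving with a narrow normal gives a d.f. $F^\circ$ with $\sup|F^\circ-G|<\varepsilon$, a smooth positive density and a finite information matrix. If $F\in\mathcal K_\varepsilon(G)$, the approximants above satisfy $\limsup_k\sup|F_k-G|\le\varepsilon$. Mixing them with a vanishing proportion of $F^\circ$ returns them to the neighbourhood. So $i_*$ is unchanged if we admit only distributions with a positive density and a finite information matrix.

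## 3. Monotone Solutions and a Location Invariant Estimate.

From now on $G$ is continuous, symmetric and strictly increasing, and $0<\varepsilon<1/4$. We call $F_0\in\mathcal K_\varepsilon(G)$ a *monotone solution* if:

F1) $F_0$ is symmetric and absolutely continuous, with density $f_0$ positive and locally absolutely continuous away from 0.

F2) On $(0,\infty)$ the score $\chi_0=-xf_0'/f_0-1$ is absolutely continuous, nondecreasing, and constant near 0 and near $\infty$.

F3) On $(0,\infty)$, $J=2x\chi_0'-\chi_0^2$ has bounded variation. The positive part of $dJ$ is carried by $B_U=\{F_0=G+\varepsilon\}$, and the negative part by $B_L=\{F_0=G-\varepsilon\}$.

The symmetric solutions in Section 3 of Wiens and Wu (1989) are of this kind, by their Lemma 4 and their conditions S1)–S3).

**LEMMA 3.** *Let $F_0$ be a monotone solution.*

(i) *If $F\in\mathcal K_\varepsilon(G)$ is symmetric and continuous away from 0, then $\int J\,dF\ge I_0(F_0)=i_0(G)$.*

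(ii) *The function $k=x^2\chi_0'f_0$ satisfies $2\,dk=xf_0\,dJ$ on $(0,\infty)$. The score $\chi_0$ is constant on $(0,a]$, where $a$ is the least positive point of $B_U$.*

PROOF: Put $J(0)=J(0+)$. Integration by parts gives $\int J\,dF_0=I_0(F_0)$ and
$$\int J\,d(F-F_0)=-2\int_0^\infty(F-F_0)\,dJ\ge0 .$$
Also $I_0(F)\ge\int J\,dF$, by (1.1) and integration by parts. By convexity, only symmetric $F$ need be considered in $i_0$. This gives (i).

For (ii), differentiate $2k=xf_0(J+\chi_0^2)$, using $(xf_0)'=-\chi_0f_0$. The function $k$ is nonnegative, vanishes near 0, and cannot increase before $B_U$ is reached. It is not identically zero, since $f_0$ is integrable. □

Define
$$\Lambda_F(s)=\int_{[0,\infty)}\chi_0(r/s)\,dQ_F(r)=\chi_0(\infty)-\int_0^\infty\chi_0'(t)\,Q_F(st)\,dt,$$
and $S(F)=\inf\{s>0:\Lambda_F(s)\le0\}$. This is the M-functional of Wiens and Wu, with the d.f. of $|X|$ replaced by $Q_F$. It is location invariant and scale equivariant. Write $F_n$ for the empirical d.f. of a sample from $F$.

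**THEOREM 4.** *Let $G$ be unimodal and $F_0$ a monotone solution. Let $F\in\mathcal K_\varepsilon(G)$ be continuous, with $S(F)=1$. Suppose that for almost every $r>0$ the supremum defining $Q_F(r)$ is attained by only one interval $\Delta_r$. Then*
$$\sqrt n\,(S(F_n)-1)\xrightarrow{w}N(0,V(F)),\qquad V(F)\le\frac1{i_*(G)} .$$
*The hypotheses hold at $F=F_0$, and there the bound is attained.*

PROOF: Write $Q=Q_F$, $D=\int r\chi_0'\,dQ$ and $U=\int\chi_0^2\,dQ$. Since $|Q-Q_G|\le2\varepsilon$ and $Q_G(r)=G[-r,r]$, the symmetric distribution giving mass $Q(r)$ to $[-r,r]$ lies in $\mathcal K_\varepsilon(G)$. It is continuous, so Lemma 3 gives $2D-U\ge i_0>0$. Hence $D>0$ and
$$U/D^2\le1/(2D-U)\le1/i_0=1/i_* .$$
Also $\Lambda_F(1)=0$ and, by dominated convergence, $\Lambda_F'(1)=-D$.

Take versions for which $\mathbb B_n=\sqrt n(F_n-F)$ converges uniformly to a continuous $F$-Brownian bridge $\mathbb B$. Let $r_n\to r$, with $\Delta_r$ unique. Then $\sqrt n(Q_{F_n}-Q)(r_n)$ lies between the values of $\mathbb B_n$ on a maximizing interval for $F$ and on one for $F_n$. Both intervals converge to $\Delta_r$, so the limit is $\mathbb B(\Delta_r)$. These quantities are bounded by $2\sup|\mathbb B_n|$, and therefore
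$$\sqrt n\,\Lambda_{F_n}(1+v/\sqrt n)\to-vD-Z,\qquad Z=\int\chi_0'(t)\,\mathbb B(\Delta_t)\,dt .$$
Since $\Lambda_{F_n}$ is nonincreasing, $\sqrt n(S(F_n)-1)$ converges in law to $-Z/D$. Now $\chi_0'\ge0$ and $F(\Delta_s\cap\Delta_t)\le Q(s\wedge t)$, so
$$\operatorname{Var}Z\le\iint\chi_0'(s)\chi_0'(t)\{Q(s\wedge t)-Q(s)Q(t)\}\,ds\,dt=U,$$
with equality if the intervals are nested.

For $F_0$, let $a$ be as in Lemma 3. Contact at $a$ and concavity of $G$ give $af_0(a)\le G(a)-\frac12<F_0(a)-\frac12$. Hence $\chi_0(0+)=-af_0(a)/(F_0(a)-\frac12)>-1$, and $f_0$ decreases strictly on $(0,\infty)$. Thus $\Delta_r=[-r,r]$, $S(F_0)=1$ and $D=U=i_0$. □

REMARK 2: The bound $1/i_*$ is the Cramér–Rao bound at $F_0$, even with location known. The restriction $S(F)=1$ corresponds to the class $\mathcal F_1$ in (1.3) of Wiens and Wu (1989). Without such a restriction the saddlepoint property can fail for M- and L-estimates with known location; see Wiens and Wu (1990) and Wu and Leung (1992).

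## 4. Bounds Without Unimodality.

We measure mass in units of $\varepsilon$. Put
$$M=\frac1{2\varepsilon}>2,\qquad\Gamma=\frac{G-1/2}\varepsilon,\qquad E=\frac{i_0(G)}{2\varepsilon}.$$
Call an increasing $C^1$ function $C$ on $(0,\infty)$ *admissible* if $C\ge0$, $C(\infty)=M$ and $|C-\Gamma|\le1$. Its *profile* is $xC'(x)$, regarded as a function $h_C$ of the level $u=C(x)$. The symmetric d.f. equal to $\frac12+\varepsilon C$ on $(0,\infty)$ lies in $\mathcal K_\varepsilon(G)$, so by (1.1)
$$E\le\int h_C'(u)^2\,du .\tag{4.1}$$
A positive profile and one point of the graph determine $C$, through $d\log x=du/h_C$.

Fix $F\in\mathcal K_\varepsilon(G)$ and $m\ne0$ with $I_m(F)<\infty$. In seeking lower bounds on $I_m(F)$ we may reflect and rescale so that $m=1$. By mixing with $F^\circ$ and using convexity, we may also assume that $f>0$ away from 1. Define
$$A(x)=\frac{1/2-F(-x)}\varepsilon\quad(x>-1),\qquad p=-A(-1+),\qquad\alpha=A(0).$$
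Then $A$ increases from $-p$ to $M$, and $|A-\Gamma|\le1$. Since $\Gamma$ is odd,
$$|\alpha|\le1,\qquad p\le M,\qquad p\le\Gamma(1)+1\le A(1)+2 .\tag{4.2}$$

As functions of $u=A(x)$, put
$$h=(x+1)A'(x),\qquad \rho=\frac x{1+x},\qquad H=\rho h=xA'(x).$$
Then $h$ vanishes at $-p$ and $M$, $H$ vanishes at $\alpha$ and $M$, and $\rho'=(1-\rho)/h$. Moreover
$$W:=\int_{-p}^Mh'^2\,du\le\frac{I_1(F)}\varepsilon,\qquad h(u)^2\le(u+p)\int_{-p}^uh'^2 .\tag{4.3}$$
Our task is to bound $E$ by a multiple of $W$. We begin with large $p$.

**LEMMA 5.** *If $p\ge4$ then $E\le8W$. If $p\ge7$ then $E\le3.1\,W$.*

PROOF: We first show that
$$E\le\max(1,1-\alpha)\int_\alpha^MH'^2 .\tag{4.4}$$
If $\alpha\ge0$, take $C=A$ in (4.1). If $\alpha<0$, let $C=A$ at levels $u\ge1$, and give $C$ the profile $\min\{H(u),uH(1)\}$ on $(0,1]$. On that range $\max(0,A)\le C\le1$, so $C$ is admissible.

Write this profile as $uH(1)-w$, where $w=(uH(1)-H)_+$ vanishes at 0 and 1. With $c=H(1)/(1-\alpha)$ we have $\int_0^1w'^2=\int_0^1w'(c-H')$, whence $\int_0^1w'^2\le\int_\alpha^1(H'-c)^2$. Therefore
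$$\int_0^1h_C'^2=H(1)^2+\int_0^1w'^2\le\int_\alpha^1H'^2-\frac{\alpha H(1)^2}{1-\alpha}\le(1-\alpha)\int_\alpha^1H'^2,$$
which proves (4.4).

Next, $H'=\rho h'+(1-\rho)$ with $0\le\rho\le1$, and so
$$H'^2\le\tfrac98h'^2+\tfrac32(H'-h').$$
Indeed, the left side is convex in $\rho$ and the right side is affine. The inequality is clear at $\rho=1$, and at $\rho=0$ it says $(h'-\frac23)^2\ge0$. Integrating and using (4.3),
$$\int_\alpha^MH'^2\le\tfrac98\int_\alpha^Mh'^2+\tfrac32h(\alpha)\le\tfrac98W+\tfrac12(p+\alpha).$$

By (4.2) and (4.3),
$$\log2=\int_\alpha^{A(1)}\frac{du}h\ge\frac{2(\sqrt{2p-2}-\sqrt{p+\alpha})}{\sqrt W}.$$
Combining these estimates gives
$$\frac EW\le\max(1,1-\alpha)\,\beta\Big(\frac{2p-2}{p+\alpha}\Big),\qquad\beta(t)=\frac98+\frac{(\log2)^2}{8(\sqrt t-1)^2}.$$
The argument of $\beta$ is nondecreasing in $p$, and $\beta$ is decreasing on $(1,\infty)$.

For $p\ge4$, the ranges $\alpha\le0$ and $\alpha\ge0$ give the bounds $2\beta(3/2)<4.7$ and $\beta(6/5)<7.8$. For $p\ge7$, the ranges $[-1,-\frac34]$, $[-\frac34,0]$ and $[0,1]$ give $2\beta(1.92)<3.06$, $\frac74\beta(12/7)<3.07$ and $\beta(3/2)<2.4$. □

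**THEOREM 6.** *Let $G$ be continuous, symmetric and strictly increasing, and let $0<\varepsilon<1/4$. Then:*

(i) $i_0(G)\le32\,i_*(G)$;

(ii) *if a monotone solution exists, $i_0(G)\le R(\varepsilon)\,i_*(G)$.*

PROOF OF (i): We must show that $E\le16W$, and by Lemma 5 we may assume $p<4$. Then $h\le\bar h:=\sqrt{6W}$ at levels $u\le2$.

Define $x_*$ and $x_2$ by $\Gamma(x_*)=1$ and $A(x_2)=2$. Then $0<x_*\le x_2$ and $u_*:=\max\{1,A(x_*)\}\in[1,2]$. A function $C\ge0$ with $C(\infty)=M$ satisfies $|C-\Gamma|\le1$ provided that
$$C\le\max(1,A)\ \text{ on }(0,x_*],\qquad A\le C\le2\ \text{ on }[x_*,x_2],\qquad C=A\ \text{ on }[x_2,\infty).$$

For $0<t\le\rho(2)$ put $r_t(u)=\max\{t,\ \rho(u)\min(u-1,1)\}$. Let $C_t$ pass through $(x_2,2)$, with profile $h_t=r_th$ on $[1,M)$ and $h_t=th(1)u$ on $(0,1]$. It agrees with $A$ beyond $x_2$.

Let $z_t(u)$ and $z(u)$ be the values of $\log x$ at which $C_t$ and $A$ reach level $u$. On $(1,2]$ we have $(z_t-z)'=1/h_t-1/H$. So $z_t-z$ is nonincreasing while $\rho\le t$, is nondecreasing afterwards, and vanishes at 2.

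For $t=\rho(2)$ this gives $z_t(u_*)\ge z(u_*)\ge\log x_*$. If $u_*>1$, the choice $t=\rho(u_*)$ gives $z_t(u_*)\le\log x_*$. If $u_*=1$, then $z_t(1)\to-\infty$ as $t\to0$. We can therefore choose $t$ with $z_t(u_*)=\log x_*$, and with $t\ge\rho(u_*)$ when $u_*>1$. Then $z_t\ge z$ on $(1,u_*]$ and $z_t\le z$ on $[u_*,2]$, so $C_t$ is admissible.

On $[1,M)$ write $h_t'=r_th'+b$, where $b=r_t'h\ge0$. Put $y=\log(1+x)$, as a function of $u=A(x)$. Then $1-\rho=e^{-y}$ and $y'=1/h$. On $[1,2]$ we have $y\ge(u-1)/\bar h$, and so
$$b\le\rho h+(u-1)(1-\rho)\le\bar h\,(1-e^{-y}+ye^{-y})\le(1+e^{-2})\,\bar h .$$
On $[2,M)$ we have $b=e^{-y}$. There $h\le\sqrt{W(u+4)}$ and $du/dy=h$ imply $h\le\bar h+W(y-y(2))/2$. Hence
$$\int_2^Mb^2\,du=\int_{y(2)}^\infty e^{-2y}h\,dy\le e^{-2/\bar h}\Big(\frac{\bar h}2+\frac W8\Big)\le\frac{\bar h^2}{10}+\frac W8 .$$
Thus $\int_1^Mb^2\le8.5W$. By (4.1) and (4.3),
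$$E\le h(1)^2+5\int_1^Mh'^2+\tfrac54\int_1^Mb^2\le5W+10.7W<16W .$$

PROOF OF (ii): Let $h_0$ be the profile of $C_0=(F_0-\frac12)/\varepsilon$. It vanishes at 0 and $M$, and $h_0'=-\chi_0$. So $\nu=-h_0''\,du$ is a positive measure, and $E=\int h_0\,d\nu$. By Lemma 3(ii), $\nu$ has compact support in $(1,M)$.

Let $z_0(u)$ be the value of $\log x$ at which $C_0$ reaches level $u$, and regard $k$ as a function of this level. Then $h_0^2\,d\nu=\varepsilon^{-1}k\,du$, and integration by parts gives
$$\int\Big(h_0-\frac{h_0^2}H\Big)d\nu=\frac1\varepsilon\int k\,d(z_0-z)=\frac1\varepsilon\int(z-z_0)\,dk\ge0 .$$
The sign follows from F3) and Lemma 3(ii): on $B_U$ we have $A\le C_0$, so $z\ge z_0$, and on $B_L$ the reverse holds. Since $H\ge2h_0-h_0^2/H$, we conclude that
$$\int\rho h\,d\nu=\int H\,d\nu\ge E .\tag{4.5}$$

The space of functions vanishing at $-p$ and $M$, with squared norm $\int h'^2$, has reproducing kernel
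$$\gamma_p(u,v)=\frac{(u\wedge v+p)(M-u\vee v)}{M+p}.$$
Also $E=\iint\gamma_0\,d\nu\,d\nu$. By (4.5) and the Cauchy–Schwarz inequality,
$$E^2\le W\iint\rho(u)\rho(v)\gamma_p(u,v)\,d\nu\,d\nu\le WE\,\kappa,\qquad\kappa=\sup_{1\le u<M}\rho(u)\,\frac{M(u+p)}{u(M+p)} .$$

Put $q=\min(M,3)$, so that $R(\varepsilon)/2=M(1+q)/(M+q)$. We need $E\le WR(\varepsilon)/2$. If $p\le q$, then $\kappa\le R(\varepsilon)/2$, because $(u+p)/(M+p)$ increases with $p$.

Otherwise $3<p\le M$ and $R(\varepsilon)/2=4M/(M+3)$. For $u\ge p-2$ we have $(u+p)/u\le4$, which gives the required bound. For $u<p-2$, (4.2) gives $x<1$ and $\rho<\frac12$. It then suffices that
$$\frac{M(1+p)}{2(M+p)}\le\frac{4M}{M+3},\qquad\text{that is,}\qquad(p-7)M\le5p-3 .$$
This holds if $p\le7$, and also if $p\le M\le11$. In the remaining case $p>7$ and $M>11$, so $R(\varepsilon)/2>22/7>3.1$ and Lemma 5 applies. □

## 5. Examples of Asymmetric Loss.

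In the examples, $G$ forces a symmetric distribution to have a definite profile height near level 1. The profile must climb to that height within one unit of mass on each side of the origin. A distribution with a displaced centre makes the climb only once, and can spread it over as many as four units.

**THEOREM 7.** *Let $0<\varepsilon<1/4$. Let $c<R(\varepsilon)$ if $\varepsilon>1/10$, and $c<5$ otherwise. There is a symmetric $G$, with a smooth positive density and normal tails, such that $i_0(G)>c\,i_*(G)$. If $\varepsilon>1/10$, $G$ can be chosen to have a monotone solution.*

PROOF: We choose small $\delta$, $\theta$, $\tau$ and large $X$, in that order. Put $N=M$ if $M<5$, and $N=5-\delta$ otherwise. Put $q=\min(M,3)$ and $p=q-\delta/2$. For small $\delta$,
$$2<p<3,\qquad p<N<p+2 .$$

*Two shapes.* Let $\psi$ be the positive $C^1$ function of integral $N$ that is proportional to $\cos^2(z-\theta)$ on $[0,\ell]$, where $\ell=\theta+\theta'$, and is exponential on either side. Let $\Psi(z)=\int_{-\infty}^z\psi$. The two tail masses are proportional to $\cos^2\theta/(2\tan\theta)$ and $\cos^2\theta'/(2\tan\theta')$. By continuity we can choose $\theta'\in(0,\pi/4)$ so that $\Psi(0)=1+\theta^3$. As $\theta\to0$,
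$$\theta'\sim\frac\theta{N-1},\qquad\eta:=\max\psi\sim2\theta,\qquad\Psi(\ell)-\Psi(0)\sim\eta\ell\asymp\theta^2 .$$

With $v=1-2\theta^3$ and $\eta_1=(1+\delta)\eta$, define
$$T(z)=\begin{cases}-p+(v+p)\exp\{\eta_1z/(v+p)\},&z\le0,\\ N-(N-v)\exp\{-\eta_1z/(N-v)\},&z\ge0.\end{cases}$$
Then $T(\ell)-v\sim\eta_1\ell$, so $T(\ell)>\Psi(\ell)$ for small $\theta$. Also $\Psi(z)=N-(N-1)e^{-\eta z/(N-1)}+o(1)$ uniformly on $[0,\infty)$. So $|T-\Psi|<1$ there when $\delta$ and $\theta$ are small.

*Three curves.* Put $d=e^{\ell/\tau}$ and
$$C(x)=\Psi(\tau\log x),\qquad A(x)=T\Big(\tau\log\frac{x+2}3\Big)\ \ (x>-2),\qquad B(x)=\begin{cases}-A(-x),&0\le x<2,\\ p,&x\ge2.\end{cases}$$
For small $\tau$, any two of these differ by less than 2 at every $x\ge0$. We check this on three ranges.

- On $[0,2]$ we have $B>-1+2\theta^3$, while $0\le A,C\le1+\theta^3+o(1)$.
- On $[0,1]$ we have $B<0$. On $[1,2]$ we have $A,C\ge v>p-2$ and $B\le p$.
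- On $[2,\infty)$ we have $B=p$, $\ A,C\in[v,N)$ and $|A-C|<1+o(1)$.

Moreover $C$ is strictly the largest of the three at $x=1$, and strictly the smallest at $x=d$.

We now bring the limit of each curve up to $M$. Let $P(x)=P_0(\log x/\log X)$ for $x>1$ and $P=0$ otherwise, where $P_0$ has density $2\sin^2\pi t$ on $[1,2]$ and $X>d$. Add $(M-N)P$ to $A$ and to $C$, and add $(M-p)P$ to $B$. For large $X$ the differences remain less than 2. Indeed, beyond $X$ all three curves lie in $(M-N)P+[p,N]$.

*The target.* The functions $\Gamma_-=\max(A,B,C)-1$ and $\Gamma_+=\min(A,B,C)+1$ are continuous and nondecreasing, with $\Gamma_-<\Gamma_+$ and limits $M-1$ and $M+1$. They satisfy
$$\Gamma_-(0)<0<\Gamma_+(0),\qquad0<\Gamma_-(1)<\Gamma_+(d)<M .$$
Near 1 and $d$ respectively they equal $C-1$ and $C+1$, which have positive Lipschitz derivatives. We can therefore choose a smooth odd $\Gamma$, with $\Gamma'>0$, that lies between them on $[0,\infty)$ and satisfies
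$$\Gamma(1)=C(1)-1,\qquad\Gamma(d)=C(d)+1 .$$
We let it approach $M$ with a normal tail, and put $G=\frac12+\varepsilon\Gamma$.

If $M<5$, then $F_0=\frac12+\varepsilon C$, extended by symmetry, is a monotone solution. Its score is $2\tau\tan(\tau\log x-\theta)$ on $[1,d]$ and is constant on either side. The function $J$ equals $4\tau^2$ on $(1,d)$ and is a negative constant on either side. It jumps up at $1\in B_U$ and down at $d\in B_L$.

*An asymmetric member.* For $x\ge0$ put $F(-x)=\frac12-\varepsilon A(x)$ and $F(x)=\frac12+\varepsilon B(x)$. Then $F\in\mathcal K_\varepsilon(G)$. The integral (1.1) is subadditive in $f$, and the terms involving $P$ contribute $O(\log^{-2}X)$. Hence
$$i_*(G)\le I_2(F)\le\varepsilon\tau^2\eta_1^2\Big(\frac1{v+p}+\frac1{N-v}\Big)+O(\log^{-2}X).\tag{5.1}$$

*The symmetric members.* Let $\frac12+\varepsilon\tilde C$ be a symmetric member with $I_0<\infty$. Then $\tilde C(1)\le\Psi(0)$ and $\tilde C(d)\ge\Psi(\ell)$. So at some point of $[1,d]$ where $\tilde C\in[\Psi(0),\Psi(\ell)]$,
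$$x\tilde C'(x)\ge\tau\{\Psi(\ell)-\Psi(0)\}/\ell=:\zeta .$$
On $[d,X]$ we have $\tilde C\le\min(M,p+2)\le\bar N:=\min(M,5)$. At some point of that interval, $x\tilde C'(x)\le M/\log(X/d)$. Finally, $x\tilde C'(x)\to0$ as $x\to0$.

Apply the Cauchy–Schwarz inequality in (1.1) to the rise of $x\tilde C'$ and to its subsequent fall. This gives
$$i_0(G)\ge2\varepsilon\Big[\frac{\zeta^2}{\Psi(\ell)}+\frac{\{\zeta-M/\log(X/d)\}_+^2}{\bar N-1}\Big].\tag{5.2}$$

Let $X\to\infty$, then $\theta\to0$, then $\delta\to0$. The factor $\tau^2$ cancels and $\zeta\sim\tau\eta$. The ratio of the right sides of (5.2) and (5.1) tends to
$$2\,\frac{1+1/(\bar N-1)}{1/(1+q)+1/(\bar N-1)}=\frac{2\bar N(1+q)}{\bar N+q}.$$
This equals $R(\varepsilon)$ if $M<5$, and 5 if $M\ge5$. □

REMARK 3: Among targets with a monotone solution, the supremum of $i_0/i_*$ is thus exactly $1+1/(2\varepsilon)$ for $1/6\le\varepsilon<1/4$, and exactly $8/(1+6\varepsilon)$ for $1/10<\varepsilon\le1/6$. We do not claim that $R(\varepsilon)$ is sharp at smaller radii. Over all continuous, symmetric, strictly increasing targets and all $\varepsilon<1/4$, the supremum lies between 5 and 32; we have not determined it.
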